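\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem,enumerate}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\theorembodyfont{\rm}
\newtheorem{Def}[Lem]{Definition.}
\newtheorem{Rem}[Lem]{Remark.}
\newtheorem{Ex}[Lem]{Example.}
\newenvironment{proof}{\noindent{\bf Proof.}}{\proofend}

\begin{document}

\begin{center}
{\bfseries\Large Axiomatic characterisation of\\[1mm] asymptotically linear estimators}
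\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 62A01, 62F12, 60F05, 26E60}
\footnote{\textit{Key words and phrases\/}: asymptotic linearity, regular estimator, generalized $\psi$-estimator, internality, stability.}}

\begin{abstract}
We consider symmetric estimators of a real parameter based on i.i.d.\ observations. Such an estimator, if regular in the sense of H\'ajek, is asymptotically linear if and only if, with probability tending to one, its value on a sample lies between its values on the two halves of the sample. Here the influence function is allowed to vary slowly with the sample size. For $\sqrt n$-asymptotically normal estimators that need not be regular, asymptotic linearity is characterised by probabilistic forms of internality and asymptotic idempotency. Finally, internality in probability for all rational splitting proportions characterises the estimators that are asymptotically equivalent to generalized $\psi$-estimators, with a monotone $\psi$ depending on the sample size. The proofs rest on a Gaussian--Poisson limit representation.
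\end{abstract}

\section{Introduction}

Asymptotic linearity is the basic first-order property of an estimator: it provides a normal limit law, an influence function and standard errors. As a rule, it is verified from a formula for the estimator or from the equation defining it. We show that, for symmetric regular estimators, it is equivalent to a purely ordinal property. The estimate computed from a large sample should, with high probability, lie between the estimates computed from its two halves.

Throughout, $(X,\cX,P)$ is a probability space, $\xi_1,\xi_2,\ldots$ are independent with law $P$, and $\Theta\subseteq\RR$ is a nondegenerate open interval. An \emph{estimator} is a sequence $M$ of measurable functions $M_n:X^n\to\Theta$. It is \emph{symmetric} if every $M_n$ is invariant under permutations of its arguments. We also write $M_n$ for $M_n(\xi_1,\ldots,\xi_n)$, and we put $S_nz:=\sum_{i=1}^nz(\xi_i)$ for $z:X\to\RR$. Convergence in law is denoted by $\Rightarrow$, and ``increasing'' is meant in the weak sense.

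Our starting point is a theorem of Barczy and P\'ales. A function $\psi:X\times\Theta\to\RR$ has the \emph{property $[T]$} if, for all $n$ and $x\in X^n$, there is a point $\vartheta_{n,\psi}(x)\in\Theta$ such that $\sum_i\psi(x_i,t)$ is positive for $t<\vartheta_{n,\psi}(x)$ and negative for $t>\vartheta_{n,\psi}(x)$. Then $(\vartheta_{n,\psi})_n$ is called a \emph{generalized $\psi$-estimator}.

\begin{Thm}[Barczy and P\'ales \cite{BP1}]\label{Thm_BP}
Let $M_n:X^n\to\Theta$, $n\in\NN$, satisfy $\inf M_1(X)=\inf\Theta$ and $\sup M_1(X)=\sup\Theta$. Then $M$ is a generalized $\psi$-estimator if and only if it is
\begin{enumerate}[(a)]\itemsep=-3pt
\item symmetric;
\item internal: $M_{n+m}(x,y)$ lies between $M_n(x)$ and $M_m(y)$ for all $x\in X^n$, $y\in X^m$;
\item asymptotically idempotent: $M_{kn+1}(x,\ldots,x,y)\to M_k(x)$ as $n\to\infty$ for all $x\in X^k$, $y\in X$, where $x$ is repeated $n$ times.
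\end{enumerate}
\end{Thm}

A single exceptional sample can violate these axioms, so they exclude many well-behaved estimators. For instance, the average of the arithmetic and geometric means is not internal \cite{BP1}. The theorem also says nothing about the distribution of $M_n$. We therefore impose (b) and (c) on typical samples only.

We measure the distance of two random variables by
\[
\varrho(U,V):=\sup_{t\in\RR}\PP\big(\min(U,V)\leq t<\max(U,V)\big),
\]
which does not require a rate of convergence to be chosen. If $c_n(U_n-\theta)$ is tight, then $\varrho(U_n,V_n)\to0$ implies $c_n(U_n-V_n)\to0$ in probability. The converse holds if $c_n(U_n-\theta)$ has a continuous limit law.

\begin{Def}
With $U:=M_n(\xi_1,\ldots,\xi_n)$ and $V:=M_m(\xi_{n+1},\ldots,\xi_{n+m})$, let
\[
r_{n,m}:=\sup_{t\in\RR}\PP\big(M_{n+m}\leq t<\min(U,V)\ \text{ or }\ \max(U,V)\leq t<M_{n+m}\big).
\]
We say that $M$ is
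\begin{enumerate}[(i)]\itemsep=-3pt
\item \emph{internal in probability} if $r_{n,n}\to0$;
\item \emph{fully internal in probability} if $r_{an,bn}\to0$ for all $a,b\in\NN$;
\item \emph{idempotent in probability} if $\varrho(M_n(\xi_1,\ldots,\xi_{n-1},\eta_n),M_n)\to0$ whenever $\eta_n$ is independent of the sample and has law $P(\cdot\,|E_n)$, where $E_n\in\cX$ and $\inf_nnP(E_n)>0$.
\end{enumerate}
\end{Def}

Clearly, $r_{n,m}$ is at most the probability that (b) fails. Property (iii) says that one observation has a negligible effect even if it is as extreme as the most extreme members of the sample.

\begin{Def}\label{Def_AL}
A sequence of measurable functions $\varphi_n:X\to\RR$ is \emph{normalised} if $\EE\varphi_n(\xi_1)=0$, $\EE\varphi_n(\xi_1)^2=1$ and $\sup|\varphi_n|=o(\sqrt n)$. We call $M$ \emph{asymptotically linear} if there are $\theta\in\RR$, $\sigma>0$ and a normalised sequence such that
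\[
M_n=\theta+\frac{\sigma}{n}\sum_{i=1}^n\varphi_n(\xi_i)+o_{\PP}(n^{-1/2})
\qquad\text{and}\qquad \|\varphi_{2n}-\varphi_n\|_{L^2(P)}\to0 .
\]
\end{Def}

By truncation, this covers every fixed nonzero square integrable influence function. Example \ref{Ex_1} shows that the dependence on $n$ has to be allowed. By the central limit theorem applied to $S_{2n}(\varphi_{2n}-\varphi_n)/\sqrt n$, the two requirements together are equivalent to
\begin{equation}\label{AL}
\sqrt n(M_{kn}-\theta)=\frac{\sigma}{k\sqrt n}S_{kn}\varphi_n+o_{\PP}(1),\qquad k=1,2.
\end{equation}

\begin{Def}
We call $M$ \emph{regular} if there are a family $(P_s)_{|s|<s_0}$ with $P_0=P$, differentiable in quadratic mean at $0$ with positive Fisher information, constants $\theta\in\RR$, $\kappa\ne0$, and a random variable $\zeta$ such that, for every $s\in\RR$,
\[
\sqrt n\big(M_n-\theta-\kappa s/\sqrt n\big)\Rightarrow\zeta\qquad\text{under }P_{s/\sqrt n}.
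\]
\end{Def}

This is H\'ajek's regularity along one submodel, for a parameter with value $\theta$ and derivative $\kappa$ (see \cite[Chapters 8 and 25]{Vaa}). Nothing is assumed about the law of $\zeta$.

The closest earlier criterion that we know is the equality case of the convolution theorem \cite{Haj}, \cite[Chapter 8]{Vaa}: a regular estimator with the optimal limit law is asymptotically linear. It concerns efficient estimators only. Other approaches give sufficient conditions, in terms of a convex criterion function \cite{HP} or of moments of the Hoeffding decomposition \cite{Zwe}. Approximate forms of axioms have been studied in social choice theory, for instance by Mossel \cite{Mos} and Filmus et al.\ \cite{FLMM}. Barczy and P\'ales \cite{BP2} showed that a given $\psi$ with property $[T]$ can be made monotone in $t$ under smoothness and range assumptions.

Several of our tools have precedents. The first step of Lemma \ref{Lem_structure} adapts Peres' argument for the noise stability of weighted majority \cite{Per}. The limit in Proposition \ref{Pro_limit} is in the spirit of Dynkin and Mandelbaum \cite{DM}. Lemma \ref{Lem_sep} combines the trades of Taylor and Zwicker \cite{TZ} with density points, which Elek and Szegedy \cite{ES} used to prove removal lemmas.

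Section \ref{Sec2} constructs a limit representation for estimators that are internal in probability. Section \ref{Sec3} contains our main result, Theorem \ref{Thm_regular}, which characterises asymptotic linearity among symmetric regular estimators. There we also prove Theorem \ref{Thm_three}, where regularity is replaced by idempotency in probability. In Section \ref{Sec4} both assumptions are dropped, and we characterise asymptotic equivalence to generalized $\psi$-estimators (Theorems \ref{Thm_psi} and \ref{Thm_uniform}).

\section{A limit representation for internal estimators}\label{Sec2}

For a symmetric measurable $f:X^n\to\{0,1\}$, let
\[
\Delta(f):=\max_{1\leq b<n}\PP\big(f(B,W)=f(B',W')=1,\ f(B,W')=f(B',W)=0\big),
\]
where $B,B',W,W'$ are independent samples of sizes $b,b,n-b,n-b$. If $M$ is symmetric, then
\begin{equation}\label{Delta}
\Delta(\one\{M_n>t\})\leq r_{n,n},\qquad t\in\RR.
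\end{equation}
Indeed, on the event in question, consider the estimate from all $2n$ observations. If it is at most $t$, the split into $(B,W)$ and $(B',W')$ produces the first event in the definition of $r_{n,n}$. Otherwise the split into $(B,W')$ and $(B',W)$ produces the second.

The next lemma shows that, if $\Delta(f)$ is small, then $f$ is close to a polynomial of bounded degree in boundedly many features of the observations.

\begin{Lem}\label{Lem_structure}
Let $D\geq4$ and $n\geq2D$ be integers, and let $f:X^n\to\{0,1\}$ be symmetric and measurable with $\Delta(f)\leq\varepsilon$. There is a space $V\subseteq L^2(P)$ of centred functions with $\dim V\leq D^2$ and the following property. If $u$ is the orthogonal projection of $f$ onto the span of the products $v_1(\xi_{i_1})\cdots v_d(\xi_{i_d})$, where $0\leq d\leq D$, $v_j\in V$ and the indices are distinct, then
\[
\EE(f-u)^2\leq9D^{-1/2}+18D^2\sqrt\varepsilon .
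\]
\end{Lem}

\begin{proof}
Let $b:=\lceil n/D\rceil$, $[b]:=\{1,\ldots,b\}$ and $h(B):=\EE(f(B,W)\,|B)$. Given $B$ and $B'$, let $p$ and $q$ be the conditional probabilities of $f(B,W)>f(B',W)$ and $f(B,W)<f(B',W)$, respectively. Then $p-q=h(B)-h(B')$ and $\EE(pq)\leq\varepsilon$. Moreover,
\begin{equation}\label{pq}
\EE\big((f(B,W)-f(B',W))^2\,|B,B'\big)=p+q\leq|h(B)-h(B')|+2\sqrt{pq}.
\end{equation}

\textit{Step 1.} Let $f=\sum_Af_A$, $A\subseteq\{1,\ldots,n\}$, be the Hoeffding decomposition. By symmetry, $\|f_A\|$ depends only on $|A|$. A random set of given positive size lies in $[b]$ with probability at most $b/n\leq2/D$. Hence $\operatorname{Var}h(B)\leq1/(2D)$, and the expectation of \eqref{pq} is at most $D^{-1/2}+2\sqrt\varepsilon$. This expectation equals $2\sum_{A\cap[b]\ne\emptyset}\|f_A\|^2$. A random set of given size exceeding $D$ misses $[b]$ with probability at most $(1-1/D)^D\leq1/2$. Therefore
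\begin{equation}\label{high}
\sum_{|A|>D}\|f_A\|^2\leq D^{-1/2}+2\sqrt\varepsilon .
\end{equation}

\textit{Step 2.} Divide $[0,1]$ into $D^2$ equal intervals, and partition $X^b$ into their inverse images $C$ under $h$. These cells are symmetric sets. Let $\tilde f$ be the conditional expectation of $f$ given $W$ and the cell of $B$. Averaging \eqref{pq} over $B,B'$ in a common cell and using the Cauchy--Schwarz inequality twice, we get
\[
\EE(f-\tilde f)^2\leq\frac1{2D^2}+\sum_C\big(\EE(pq;\ B,B'\in C)\big)^{1/2}\leq\frac1{2D^2}+D\sqrt\varepsilon=:\eta .
\]
Let $V$ be spanned by the functions $x\mapsto\PP(B\in C\,|\xi_1=x)-\PP(B\in C)$. Splitting the centred functions into $V\oplus V^\perp$ in each variable, write $f_A=\sum_{A'\subseteq A}f_{A,A'}$, where $A'$ is the set of variables in which the component lies in $V^\perp$. If $A\cap[b]$ is a single element and this element belongs to $A'$, then the corresponding component of $\tilde f$ vanishes. So the sum of $\|f_{A,A'}\|^2$ over such pairs is at most $\eta$.

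Now let $|A|=d\leq D$ and $j\in A'$. A random permutation sends $j$ into $[b]$ and the rest of $A$ outside $[b]$ with probability
\[
\frac bn\prod_{i=1}^{d-1}\Big(1-\frac{b-1}{n-i}\Big)\geq\frac1D\Big(1-\frac2D\Big)^D\geq\frac1{16D}.
\]
By symmetry, $\sum_{|A|\leq D,\,A'\ne\emptyset}\|f_{A,A'}\|^2\leq16D\eta$. Since $u=\sum_{|A|\leq D}f_{A,\emptyset}$, this and \eqref{high} prove the lemma.
\end{proof}

\medskip
We now describe the limit objects. Let $E:=\{0,1\}^\NN\setminus\{0\}$, and let $\cR$ be the countable ring of its compact open subsets. Let $J$ be a countable, possibly empty, set, and let $\nu$ be a Borel measure on $E$ that is finite on $\cR$. Denote by $\bS$ the Abelian semigroup of pairs $(g,m)$, where $g\in\RR^J$ and $m$ is a counting measure on $E$ that is finite on $\cR$. It carries the topology generated by the \emph{coordinates} $g_j$ and $m(A)$, $A\in\cR$.

Let $Z=(G,\Pi)$, where the $G_j$ are independent standard normal variables and $\Pi$ is an independent Poisson process with intensity $\nu$. Let $Q_k$ be the law of the sum of $k$ independent copies of $Z$. Primes denote independent copies. We write $Z+h:=(G+h,\Pi)$ for $h\in\ell^2(J)$, and $Z+\delta_e:=(G,\Pi+\delta_e)$ for $e\in E$.

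Call a sequence $g_n:X\to\RR$ a \emph{Lindeberg sequence} if $\EE g_n(\xi_1)=0$, $n\EE g_n(\xi_1)^2$ is bounded and $\sup|g_n|\to0$.

\begin{Pro}\label{Pro_limit}
Let $n$ run through an infinite subset of $\NN$; the space $(X,\cX,P)$ may depend on $n$. For countably many pairs $(k,l)$ with $k\in\NN$, let $f_{k,l}=f^{(n)}_{k,l}:X^{kn}\to\{0,1\}$ be symmetric and measurable with $\Delta(f_{k,l})\to0$. Then, along a subsequence, there exist $J$, $\nu$, Lindeberg sequences $(g_{n,j})_n$, $j\in J$, measurable maps $e_n:X\to\{0,1\}^\NN$ and Borel functions $F_{k,l}:\bS\to\{0,1\}$ such that, with
\[
\chi_n(x_1,\ldots,x_N):=\Big(\Big(\sum_{i=1}^Ng_{n,j}(x_i)\Big)_{j\in J},\ \sum_{i:\,e_n(x_i)\ne0}\delta_{e_n(x_i)}\Big)\in\bS,
\]
the following hold.
\begin{enumerate}[(i)]\itemsep=-3pt
\item $n\EE g_{n,j}(\xi_1)g_{n,j'}(\xi_1)\to\one\{j=j'\}$, $nP(e_n\in A)\to\nu(A)$ for $A\in\cR$, and $\chi_n(\xi_1,\ldots,\xi_n)\Rightarrow Z$.
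\item For all $(k,l)$ and $\delta>0$, there is a continuous $\Phi:\bS\to[0,1]$ such that
\[
\limsup_n\EE|f_{k,l}-\Phi\circ\chi_n|(\xi_1,\ldots,\xi_{kn})\leq\delta,\qquad\int|F_{k,l}-\Phi|\,dQ_k\leq\delta .
\]
\end{enumerate}
Any given Lindeberg sequence with $n\EE g_n(\xi_1)^2\to1$ may be prescribed as $(g_{n,0})_n$, $0\in J$.
\end{Pro}

\begin{proof}
We pass to subsequences countably many times and take the diagonal one. Call $(z_n)$ \emph{tame} if $n\EE z_n(\xi_1)^2$ and $n|\EE z_n(\xi_1)|$ are bounded. ``Approximated'' will mean: in probability, with an error that is arbitrarily small as $n\to\infty$.

\textit{Step 1.} Fix $(k,l)$ and $D$, and apply Lemma \ref{Lem_structure} to $f_{k,l}$. We may assume that $\dim V$ does not depend on $n$. Let $(v_a)$ be an orthonormal basis of $V$, and put $w_a:=v_a/\sqrt n$. Then $u$ is a linear combination, with symmetric coefficients, of the sums
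\[
\sum_{i_1,\ldots,i_d\text{ distinct}}w_{a_1}(\xi_{i_1})\cdots w_{a_d}(\xi_{i_d}),\qquad 0\leq d\leq D .
\]
The coefficients are bounded because $\EE u^2\leq1$, so we may assume that they converge. By inclusion--exclusion, each of these sums is a fixed polynomial in the sums $S_{kn}w^\alpha$, where $w^\alpha$ runs through the monomials of degree $1,\ldots,D$ in the $w_a$.

The monomials of degree one are tame. The others become tame after multiplication by $\one\{\max_a|w_a|\leq R\}$, and this changes the sums with probability at most $kD^2/R^2$. In particular, all these sums are tight. Letting $D$ and $R$ run through the integers, we obtain countably many tame sequences such that every $f_{k,l}$ is approximated by polynomials in their sums.

\textit{Step 2.} Let $(z_n)$ be tame. We may assume that $a_q:=\lim_nn\EE(z_n^2;|z_n|\leq1/q)$ exists for all $q\in\NN$, and we put $a_\infty:=\inf_q a_q$. Choose $q_n\to\infty$ so slowly that $n\EE(z_n^2;|z_n|\leq1/q_n)\to a_\infty$. Centring $z_n\one\{|z_n|\leq1/q_n\}$ gives a Lindeberg sequence $g_n$, and
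\[
S_{kn}z_n=S_{kn}g_n+S_{kn}\big(z_n\one\{|z_n|>1/q\}\big)+kc_{n,q}+R_{n,q}.
\]
Here $c_{n,q}:=n\EE(z_n;|z_n|\leq1/q)$ is bounded in $n$ and may be assumed to converge, and $\limsup_n\EE R_{n,q}^2\leq k(a_q-a_\infty)$. The expected number of $i\leq kn$ with $|z_n(\xi_i)|>x$ is $O(x^{-2})$, uniformly in $n$. Hence the second sum on the right is approximated by linear combinations of the counts $S_{kn}\one\{z_n\in I\}$, where $I$ runs through the intervals with rational endpoints that are bounded away from $0$.

\textit{Step 3.} Enumerate all the sets $\{z_n\in I\}$ that occur, and let $e_n$ be the vector of their indicators. For $A\in\cR$, the sequence $nP(e_n\in A)$ is bounded, so we may assume that it converges to some $\nu(A)$. By compactness, $\nu$ is $\sigma$-additive on $\cR$, and so it extends to a Borel measure.

Enumerate the Lindeberg sequences, beginning with the prescribed one, and assume that the covariances of their sums converge. Apply the Gram--Schmidt procedure to the limiting covariance, discarding the combinations whose sums tend to $0$ in $L^2$. This gives the $g_{n,j}$. If $g$ is a fixed linear combination of them and $A_1,\ldots,A_p\in\cR$ are disjoint, then
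\[
\EE\exp\Big(ig(\xi_1)+i\sum_c\tau_c\one_{A_c}(e_n(\xi_1))\Big)=1-\tfrac12\EE g(\xi_1)^2+\sum_c(e^{i\tau_c}-1)P(e_n\in A_c)+o(1/n).
\]
Taking $n$-th powers proves (i).

By Steps 1 and 2 and tightness, there are continuous $\Phi_q:\bS\to[0,1]$ satisfying the first inequality of (ii) with $\delta=1/q$. By (i), they form a Cauchy sequence in $L^1(Q_k)$, and $\int\min(\Phi_q,1-\Phi_q)\,dQ_k\leq1/q$. Their limit $F_{k,l}$ is therefore $\{0,1\}$-valued and satisfies (ii).
\end{proof}

\medskip
Cut the sample into consecutive blocks of length $n$. By (i) and (ii), the values of $\chi_n$ on the blocks and the values of the $f_{k,l}$ on unions of $k$ blocks converge \emph{jointly} in law, to independent copies of $Z$ and the values of the $F_{k,l}$ at the corresponding sums. In particular, if $f_{k,l}=\one\{M_{kn}>t_{n,l}\}$ and $r_{kn,n}\to0$, then
\begin{equation}\label{int}
F_{k+1,l}(y+z)\in\{F_{k,l}(y),F_{1,l}(z)\}\qquad\text{for $Q_k\otimes Q_1$-almost all }(y,z).
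\end{equation}

\begin{Lem}\label{Lem_shift}
Suppose that \eqref{int} holds for $k=1$, and let $F:=F_{1,l}$. For every $h\in\ell^2(J)$, either $F(Z+h)\geq F(Z)$ a.s.\ or $F(Z+h)\leq F(Z)$ a.s.
\end{Lem}

\begin{proof}
By the Cameron--Martin theorem \cite[Section 2.4]{Bog}, the laws of $Z$ and $Z\pm h$ are equivalent. If both alternatives fail, then the independent events $\{F(Z)=1,\,F(Z+h)=0\}$ and $\{F(Z')=1,\,F(Z'-h)=0\}$ have positive probability. On their intersection, \eqref{int} gives both $F_{2,l}(Z+Z')=1$ and $F_{2,l}((Z+h)+(Z'-h))=0$, which is impossible.
\end{proof}

\medskip
We shall also need three elementary estimates.

\begin{Lem}\label{Lem_elem}
(i) If $N$ is a real-valued internal estimator, then, for $n,m,q\in\NN$,
\begin{align*}
r_{n,m}&\leq\varrho(M_n,N_n)+\varrho(M_m,N_m)+\varrho(M_{n+m},N_{n+m}),\\
\varrho(M_n,N_n)&\leq2\Big(\varrho(M_{qn},N_{qn})+\sum_{j=1}^{q-1}r_{jn,n}\Big)^{1/q}.
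\end{align*}
(ii) Let $t_l$, $1\leq l\leq L$, be the lower $l/(L+1)$-quantiles of $M_n$. Let $U$ take values in $[t_1,t_L]$, and suppose that $\PP(\one\{U>t\}\ne\one\{M_n>t_l\})\leq\delta$ whenever $t_l\leq t<t_{l+1}$. Then $\varrho(M_n,U)\leq\delta+1/(L+1)$.
\end{Lem}

\begin{proof}
The first inequality is immediate. For the second, suppose that $N_n\leq t<M_n$ on each of $q$ independent blocks, which has probability $\PP(N_n\leq t<M_n)^q$. Then $N_{qn}\leq t$. Further, either $M_{qn}>t$, or internality of $M$ fails at the level $t$ when one of the blocks is adjoined to the preceding ones. The case $M_n\leq t<N_n$ is the same. Part (ii) holds because each component of $\RR\setminus\{t_1,\ldots,t_L\}$ contains $M_n$ with probability at most $1/(L+1)$.
\end{proof}

\section{Characterisation theorems for asymptotically linear estimators}\label{Sec3}

\begin{Thm}\label{Thm_regular}
Let $M$ be a symmetric regular estimator. The following statements are equivalent.
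\begin{enumerate}[(i)]\itemsep=-3pt
\item $M$ is asymptotically linear in the sense of Definition \ref{Def_AL}.
\item With probability tending to one, $M_{2n}(\xi_1,\ldots,\xi_{2n})$ lies between $M_n(\xi_1,\ldots,\xi_n)$ and $M_n(\xi_{n+1},\ldots,\xi_{2n})$.
\item $M$ is internal in probability.
\end{enumerate}
In particular, each of them forces the limit law of $\sqrt n(M_n-\theta)$ to be centred normal.
\end{Thm}

\begin{Rem}
(1). Statement (ii) involves neither $\theta$ nor a rate of convergence, and it can be examined by simulation with the estimator treated as a black box. No smoothness of $M_n$ and no moment condition is assumed.

(2). Every regular generalized $\psi$-estimator is asymptotically linear, whatever $\psi$ is, since it is symmetric and internal.

(3). The theorem applies to each coordinate of an estimator of a vector parameter. If the coordinates are symmetric and regular, then all of them are asymptotically linear if and only if all of them satisfy (ii).
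\proofend
\end{Rem}

\noindent{\bf Proof of Theorem \ref{Thm_regular}.}
Assume (i). By \eqref{AL}, the two half-sample estimates, centred at $\theta$ and multiplied by $\sqrt n$, converge to independent nondegenerate normal variables, and $\sqrt n(M_{2n}-\theta)$ converges jointly with them to their average. This gives (ii). Clearly, (ii) implies (iii).

Assume (iii). After a linear change of $s$ and an increasing affine change of $M$, we may suppose that $\theta=0$, $\kappa=1$ and the Fisher information is $1$. Let $\dot\ell$ be the score, and let $g_{n,0}$ be the centred version of $n^{-1/2}\dot\ell\,\one\{|\dot\ell|\leq n^{1/4}\}$. Starting from an arbitrary subsequence, apply Proposition \ref{Pro_limit} to
\[
f_{k,u}:=\one\{\sqrt nM_{kn}>u\},\qquad k=1,2,\quad u\in\mathbb Q .
\]
This is allowed by \eqref{Delta}, and \eqref{int} holds for $k=1$. Let $\iota\in\ell^2(J)$ be the unit vector of the coordinate $0$.

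\textit{Step 1. The form of regularity in the limit.} By local asymptotic normality \cite[Theorem 7.2]{Vaa}, the log-likelihood ratio of $P_{s/\sqrt n}$ to $P$ for $kn$ observations is $sS_{kn}g_{n,0}-ks^2/2+o_{\PP}(1)$. By joint convergence and Le Cam's third lemma, the expectation of $f_{k,u}$ under $P_{s/\sqrt n}$ tends to $\int F_{k,u}(z+ks\iota)\,Q_k(dz)$, which is continuous in $s$. By regularity, $\sqrt nM_{kn}\Rightarrow s+\zeta/\sqrt k$ under $P_{s/\sqrt n}$. It follows that $\zeta$ has no atoms and that
\begin{equation}\label{reg}
\int F_{k,u}(z+ks\iota)\,Q_k(dz)=\PP\big(s+\zeta/\sqrt k>u\big),\qquad s\in\RR,\quad k=1,2 .
\end{equation}

\textit{Step 2. The function $F_{1,u}$.} Fix $u$. The right-hand side of \eqref{reg} is increasing in $s$. So Lemma \ref{Lem_shift} gives $F_{1,u}(Z+s\iota)\geq F_{1,u}(Z)$ a.s.\ for every $s>0$. By Fubini's theorem,
\[
F_{1,u}(Z)=\one\{T>0\}\quad\text{a.s.},\qquad T=G_0+\Lambda,
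\]
where $\Lambda$ is a measurable $[-\infty,\infty]$-valued function of the coordinates other than $G_0$. By \eqref{reg}, $\PP(T+s>0)=\PP(\zeta+s>u)$ for all $s$. Hence $T$ is finite and has the law of $\zeta-u$.

\textit{Step 3. The function $F_{2,u}$.} Let $T'$ be the same function of $Z'$. Condition on $G_0+G_0'$ and on all coordinates of $Z$ and $Z'$ other than $G_0$ and $G_0'$. This determines $T+T'$ and $F_{2,u}(Z+Z')$, while $G_0$ keeps an everywhere positive density. If $T+T'>0$, then $\{T>0,T'>0\}$ has positive conditional probability, so $F_{2,u}(Z+Z')=1$ by \eqref{int}. Similarly, $F_{2,u}(Z+Z')=0$ if $T+T'<0$. Shifting both $Z$ and $Z'$ by $s\iota$, we obtain
\begin{equation}\label{F2}
F_{2,u}(Z+Z'+2s\iota)=\one\{T+T'+2s>0\}\quad\text{a.s.},\qquad s\in\RR .
\end{equation}
Comparison with \eqref{reg} shows that $\zeta+\zeta'$ has the law of $\sqrt2\zeta$. By P\'olya's theorem \cite[Section 3.1]{Bry}, this equation has only centred normal solutions. Thus $\zeta\sim N(0,\sigma^2)$, where $\sigma>0$ because $\zeta$ has no atoms.

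\textit{Step 4. Linearity of $T$.} Using \eqref{F2} for rational $s$, we see that $T+T'$ is a.s.\ a function of $Z+Z'$. It is square integrable by Step 3. Realise $Z$ and $Z'$ as the increments over $[0,1]$ and $(1,2]$ of independent Brownian motions and of a Poisson process on $[0,2]\times E$. Expand $T+T'$ into multiple Wiener--It\^o integrals \cite{Ito}. Since $T+T'$ is a function of the total increment, its kernels do not depend on the time variables. Since it is the sum of a function of $Z$ and a function of $Z'$, they vanish wherever one time variable is in $[0,1]$ and another is in $(1,2]$. So all kernels of order at least two vanish, and
\[
T=-u+\langle a_u,G\rangle+\int\phi\,d(\Pi-\nu)
\]
for some $a_u\in\ell^2(J)$ and $\phi\in L^2(\nu)$. The right-hand side is infinitely divisible, with L\'evy measure $\nu\circ\phi^{-1}$ on $\RR\setminus\{0\}$. As $T$ is normal, $\phi=0$ and $\|a_u\|=\sigma$.

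The events $\{F_{1,u}(Z)=1\}=\{\langle a_u,G\rangle>u\}$ decrease with $u$ up to null sets. Half-spaces with different directions are not nested, so $a_u=a$ does not depend on $u$.

\textit{Step 5. Conclusion.} By Steps 2--4, along our subsequence, $\sqrt nM_n$ and $\sqrt nM_{2n}$ converge to $\langle a,G\rangle$ and $\langle a,G+G'\rangle/2$, jointly with the coordinates of the two blocks. Approximate $a$ by a finitely supported vector $a'$, and standardise $\sum_ja_j'g_{n,j}$. This shows that the infimum of
\[
\frac{\sup|\varphi|}{\sqrt n}+\sum_{k=1}^2\EE\min\Big(1,\Big|\sqrt nM_{kn}-\frac{\sigma}{k\sqrt n}S_{kn}\varphi\Big|\Big)
\]
over bounded $\varphi$ with mean $0$ and variance $1$ tends to $0$ along the subsequence. The initial subsequence was arbitrary and $\sigma$ is determined by $\zeta$, so the infimum tends to $0$ along the whole sequence. Near-minimisers $\varphi_n$ satisfy \eqref{AL}.
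\proofend

\medskip
The next theorem assumes neither a model nor a limit law. It says that the probabilistic forms of the axioms of Theorem \ref{Thm_BP} single out the estimators that behave like quasi-arithmetic means of asymptotically normal type. We call $P$ \emph{nondegenerate} if some set has probability strictly between $0$ and $1$.

\begin{Thm}\label{Thm_three}
Let $P$ be nondegenerate and let $M$ be symmetric. The following statements are equivalent.
\begin{enumerate}[(i)]\itemsep=-3pt
\item There are a normalised sequence $(\varphi_n)$ and increasing functions $h_n:\RR\to\RR$ such that
\[
\varrho\Big(M_{kn},\ h_n\Big(\frac1{kn}\sum_{i=1}^{kn}\varphi_n(\xi_i)\Big)\Big)\to0,\qquad k=1,2 .
\]
\item $M$ is internal in probability and idempotent in probability.
\end{enumerate}
If $\sqrt n(M_n-\theta)\Rightarrow N(0,\sigma^2)$ with $\sigma>0$, then they are also equivalent to the asymptotic linearity of $M$.
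\end{Thm}

\begin{proof}
Let $\eta_n$ have law $P(\cdot\,|E_n)$, and let $w:X^n\to[0,1]$ be symmetric and measurable. By symmetry and the Cauchy--Schwarz inequality,
\begin{equation}\label{contig}
\EE w(\xi_1,\ldots,\xi_{n-1},\eta_n)=\frac{\EE(w\,S_n\one_{E_n})}{nP(E_n)}\leq(\EE w)^{1/2}\Big(1+\frac1{nP(E_n)}\Big)^{1/2},
\end{equation}
where $w$ without arguments is evaluated at $(\xi_1,\ldots,\xi_n)$.

Assume (i). An increasing function of a sample mean is internal, so $r_{n,n}\to0$ by Lemma \ref{Lem_elem}(i). By \eqref{contig}, the approximation in (i) with $k=1$ remains valid when $\xi_n$ is replaced by $\eta_n$. The replacement changes $S_n\varphi_n/\sqrt n$ by $o(1)$. This variable is asymptotically standard normal and the sets $\{h_n>t\}$ are half-lines, so $M$ is idempotent in probability.

Assume (ii). Fix $L\geq2$, and let $t_l=t_{n,l}$ be the quantiles in Lemma \ref{Lem_elem}(ii). Starting from an arbitrary subsequence, apply Proposition \ref{Pro_limit} to $f_{k,l}:=\one\{M_{kn}>t_l\}$, $k=1,2$. Since $P$ is nondegenerate, we can prescribe some $g_{n,0}$, so that $J\ne\emptyset$. Fix $l$ and write $F:=F_{1,l}$.

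\textit{Step 1.} We show that $F(Z)$ is a function of $G$. Let $A\in\cR$ with $\nu(A)>0$, and take $E_n:=\{e_n\in A\}$. The values of $\chi_n$ on the original and the modified sample converge jointly to $(Z,Z+\delta_e)$, where $e$ is independent of $Z$ and has law $\nu(\cdot\,|A)$. Mecke's equation $\EE w(Z+\delta_e)=\EE(w(Z)\Pi(A))/\nu(A)$, see \cite[Theorem 4.1]{LP}, gives the analogue of \eqref{contig} in the limit. Hence both approximations in Proposition \ref{Pro_limit}(ii) carry over to the modified samples. Idempotency in probability now yields $F(Z+\delta_e)=F(Z)$ a.s. As $A$ is arbitrary, the Poincar\'e inequality \cite[Theorem 18.7]{LP} gives
\[
\EE\operatorname{Var}(F(Z)\,|G)\leq\int\EE\big(F(Z+\delta_e)-F(Z)\big)^2\nu(de)=0 .
\]

\textit{Step 2.} Let $C:=\{h\in\ell^2(J):F(Z+h)\geq F(Z)\text{ a.s.}\}$. This is an additive semigroup. It is closed, because $h\mapsto F(Z+h)$ is continuous in $L^1$. By Lemma \ref{Lem_shift}, $C\cup(-C)=\ell^2(J)$. If $h\in C$, then $h/2\in C$: otherwise $-h/2\in C$, and then $h/2=h-h/2\in C$ after all. Thus $C$ is a closed convex cone with $C\cup(-C)=\ell^2(J)$. It is therefore the whole space or a half-space $\{h:\langle a,h\rangle\geq0\}$.

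In either case there is a unit vector $a$ such that $F$ is a.s.\ invariant under the shifts orthogonal to $a$ and increasing in the direction $a$. By Step 1 and the zero--one law \cite[Section 2.5]{Bog}, $F_{1,l}(Z)=\one\{\langle a,G\rangle>c_l\}$ a.s.\ for some $c_l\in[-\infty,\infty]$. These events decrease with $l$, so one vector $a$ serves for all $l$, and $c_1\leq\cdots\leq c_L$.

\textit{Step 3.} Approximate $a$ by a finitely supported unit vector $a'$, and let $\varphi$ be the standardised version of $\sum_ja_j'g_{n,j}$. Put $h(z):=t_{1+j(z)}$, where $j(z)$ is the number of $l<L$ with $c_l<\sqrt nz$. For $t_l\leq t<t_{l+1}$, we have $h(z)>t$ if and only if $\sqrt nz>c_l$. By joint convergence and Lemma \ref{Lem_elem}(ii), the infimum of
\[
\sup|\varphi|/\sqrt n+\varrho\big(M_n,h(S_n\varphi/n)\big)
\]
over all standardised $\varphi$ and increasing $h$ has upper limit at most $1/(L+1)$ along our subsequence. Since $L$ and the initial subsequence were arbitrary, the infimum tends to $0$. Let $(\varphi_n,h_n)$ be a near-minimiser for the sample size $2n$. Then (i) holds for $k=2$, and Lemma \ref{Lem_elem}(i) with $q=2$ gives it for $k=1$.

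\textit{Step 4.} Suppose that $\sqrt n(M_n-\theta)\Rightarrow N(0,\sigma^2)$. If (i) holds, put $H_n(z):=\sqrt n(h_n(z/\sqrt n)-\theta)$. The $H_n$ are increasing, $S_n\varphi_n/\sqrt n\Rightarrow N(0,1)$, and $H_n(S_n\varphi_n/\sqrt n)\Rightarrow N(0,\sigma^2)$. Hence $H_n(z)\to\sigma z$ locally uniformly, and \eqref{AL} follows. Conversely, \eqref{AL} gives (i) with $h_n(z)=\theta+\sigma z$.
\end{proof}

\begin{Ex}\label{Ex_1}
(1). Let $M_n$ be the average of the arithmetic and geometric means on $X=(0,\infty)$. If $P$ is nondegenerate and $\xi_1$ and $\ln\xi_1$ are square integrable, then $M$ is asymptotically linear by the delta method. So it is internal in probability, although it is not internal.

(2). Regularity in Theorem \ref{Thm_regular} and idempotency in Theorem \ref{Thm_three} cannot be omitted, even for asymptotically normal estimators. Let $P$ be uniform on the disc of area $1$ centred at $0\in\RR^2$. Let $M_n$ be the first coordinate of the observation nearest to $0$, taking the smallest such value in case of ties. Then $M$ is symmetric and internal. If $R_n$ is the minimal distance, then $n\pi R_n^2$ is asymptotically standard exponential, and the direction of the nearest point is uniform and independent of $R_n$. Hence $\sqrt nM_n\Rightarrow N(0,1/(2\pi))$. However, $M_{2n}$ equals one of the two half-sample estimates, which is incompatible with \eqref{AL}.

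(3). Let $P_s$ be the normal law on $\RR^3$ with mean $(s,0,0)$ and identity covariance. Let $(\bar x,\bar y,\bar z)$ be the sample mean, and put $M_n:=\bar x+\bar y\cos\omega_n+\bar z\sin\omega_n$, where $\omega_n:=\ln\ln(n+2)$. This estimator is symmetric, regular and asymptotically linear, but it has no influence function independent of $n$.
\proofend
\end{Ex}

\section{Characterisation theorem for asymptotic $\psi$-estimators}\label{Sec4}

We now allow individual observations to have an effect that does not vanish, as they do for extremes, heavy-tailed means and Example \ref{Ex_1}(2). Call $\psi:X\times\Theta\to\RR$ \emph{monotone} if it has property $[T]$ and is bounded, measurable in $x$ and strictly decreasing in $t$. Then $\vartheta_{n,\psi}$ is measurable and minimises a sum of strictly convex losses.

\begin{Thm}\label{Thm_psi}
Let $M$ be symmetric. The following statements are equivalent.
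\begin{enumerate}[(i)]\itemsep=-3pt
\item There are monotone functions $\psi_n$ such that $\varrho(M_{kn},\vartheta_{kn,\psi_n})\to0$ for every $k\in\NN$.
\item $M$ is fully internal in probability.
\end{enumerate}
\end{Thm}

Neither asymptotic idempotency nor the range condition of Theorem \ref{Thm_BP} is needed. The result follows from a finite-sample statement that is uniform in the sample space and the distribution.

\begin{Thm}\label{Thm_uniform}
For every $\delta>0$, there is $K\in\NN$, depending only on $\delta$, with the following property. If $M$ is a symmetric estimator on any probability space, $n\geq K$, and $r_{an,bn}\leq1/K$ for all $a,b\leq K$, then $\varrho(M_n,\vartheta_{n,\psi})\leq\delta$ for some monotone $\psi$.
\end{Thm}

The proof uses compactness and gives no explicit value of $K$. Its core is the following separation lemma, which treats several levels at once and tolerates exceptional null sets.

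\begin{Lem}\label{Lem_sep}
Let $F_{k,l}:\bS\to\{0,1\}$, $k\in\NN$, $1\leq l\leq L$, be Borel functions satisfying \eqref{int} for all $k,l$, and suppose that $F_{k,l}\geq F_{k,l+1}$ holds $Q_k$-a.e. For every $\delta>0$, there are a finite set $J_0\subseteq J$ and sets $A_1,\ldots,A_p\in\cR$ such that, with $\pi(Z):=((G_j)_{j\in J_0},(\Pi(A_c))_{c\leq p})$, the following holds. For every $H>0$, there are affine functions $\lambda_1,\ldots,\lambda_L$ with $\lambda_1\geq\cdots\geq\lambda_L$ on $B_H:=[-H,H]^{J_0}\times[0,H]^p$ and
\[
\PP\big(F_{1,l}(Z)\ne\one\{\lambda_l(\pi(Z))>0\}\big)\leq5\delta,\qquad1\leq l\leq L .
\]
\end{Lem}

\begin{proof}
It is enough to obtain the bound $4\delta$ with Borel sets $A_c$ of finite measure. Indeed, these can be replaced by sets from $\cR$ so that $\pi(Z)$ changes with probability at most $\delta$.

\textit{Step 1. Reduction to finitely many coordinates.} Put $F:=(F_{1,l})_{l\leq L}$. Choose $J_0$, disjoint Borel sets $A_c$ of finite positive measure and a Borel function $\Phi$ such that $\PP(F(Z)\ne\Phi(\pi(Z)))\leq\delta$. Refine the sets so that each is either a singleton or \emph{small}, where $\sum_{\text{small}}\nu(A_c)^2\leq\delta$. Let $\cD$ consist of those $v=(g,m)\in\RR^{J_0}\times\ZZ_+^p$ for which $m_c\leq1$ for all small $A_c$. Then $\PP(\pi(Z)\notin\cD)\leq\delta$. Let $\mu$ be the law of $\pi(Z)$ restricted to $\cD$.

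The \emph{remainder} of $Z$ consists of its Gaussian coordinates outside $J_0$ and its points outside $\bigcup_cA_c$. Choose Borel maps $\tau_0,\ldots,\tau_p$ on $[0,1]$ that carry Lebesgue measure to the law of the remainder and to $\nu(\cdot\,|A_1),\ldots,\nu(\cdot\,|A_p)$, respectively. For $\omega\in[0,1]^{p+1}$ and $v=(g,m)\in\cD$, put
\[
[v,\omega]:=g+\tau_0(\omega_0)+\sum_{c=1}^pm_c\delta_{\tau_c(\omega_c)}\in\bS,\qquad\phi^\omega(v):=F([v,\omega]).
\]
For uniformly distributed $\omega$, the element $[v,\omega]$ has the conditional law of $Z$ given $\pi(Z)=v$. Hence the average of $\mu(\phi^\omega\ne\Phi)$ is at most $\delta$. Apply Lebesgue's differentiation theorem to the map $\omega\mapsto\phi^\omega$, whose values lie in the separable space $L^1(\mu)^L$. We obtain an interior point $\omega^*$ such that $\phi:=\phi^{\omega^*}$ satisfies $\mu(\phi\ne\Phi)\leq\delta$ and
\begin{equation}\label{Leb}
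\text{the average of $\mu(\phi^\omega\ne\phi)$ over $\|\omega-\omega^*\|_\infty\leq\rho$ tends to $0$ as $\rho\to0$.}
\end{equation}
Choose compact sets $K_l^1\subseteq\{\phi_l=1\}$ and $K_l^0\subseteq\{\phi_l=0\}$ with $\mu(\cD\setminus(K_l^0\cup K_l^1))\leq\delta$. We take them to consist of Lebesgue density points of the respective sets within the slices $\RR^{J_0}\times\{m\}$. (If $J_0=\emptyset$, Lebesgue measure is the unit mass.) It now suffices to find affine functions $\lambda_l$ that are ordered on $B_H$, positive on $K_l^1$ and negative on $K_l^0$. Suppose that there are none.

\textit{Step 2. A finite obstruction.} Write $\hat v:=(1,v)$. Consider the strict inequalities $\lambda_l>0$ on $K_l^1$, $\lambda_l<0$ on $K_l^0$ and $\lambda_l-\lambda_{l+1}>0$ on $B_H$. They form a compact family of linear conditions on $(\lambda_l)_l$ with no solution. By the separation theorem, $0$ lies in the convex hull of their coefficient vectors. Thus there are nonnegative combinations $x_l^1$, $x_l^0$ and $w_l$ of vectors $\hat v$ with $v$ in $K_l^1$, $K_l^0$ and $B_H$, respectively, not all zero, such that
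\[
x_l^1-x_l^0+w_l-w_{l-1}=0,\qquad1\leq l\leq L,\qquad w_0=w_L=0 .
\]
Let $a$ be the first level at which $x_a^0$ or $x_a^1$ is nonzero, and let $b\geq a$ be the first level with $w_b=0$. Give the sign $+$ to the points occurring in $x_l^0$ and the sign $-$ to those occurring in $x_l^1$, for $a\leq l\leq b$. The signed weighted sum of the vectors $\hat v$ up to level $l$ is $w_l$. It vanishes for $l=b$. For $a\leq l<b$, it has a positive first coordinate and nonnegative count coordinates.

The conditions on the first coordinate and on the counts are linear in the weights, with integer coefficients. They are therefore satisfied by positive rational weights arbitrarily close to the given ones. Multiply these by twice a common denominator, and repeat each point accordingly. We get a list $v_i=(g_i,m_i)$, $1\leq i\leq2k$, with levels $l_i$ and signs $\epsilon_i$, in which each point occurs an even number of times. The number $|\sum_i\epsilon_ig_i|/k$ can be made as small as we wish. Order the list by increasing level, with the plus signs first within each level. Then
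\begin{equation}\label{path}
s_i:=\sum_{j\leq i}\epsilon_j\geq1,\qquad\sum_{j\leq i}\epsilon_jm_j\geq0\qquad(1\leq i<2k),
\end{equation}
and both sums vanish for $i=2k$.

Let $\Gamma_i$ be the set of $g$ for which $\phi_{l_i}(g,m_i)$ equals $0$ if $\epsilon_i=1$, and equals $1$ if $\epsilon_i=-1$. As $g_i$ is a density point of $\Gamma_i$, the convolution $\one_{\Gamma_i}*\one_{\Gamma_i}$ is positive on a ball of radius $2r$ about $2g_i$. Here $r>0$ depends only on the finitely many original points. So the convolution of the $k$ indicators with a given sign is positive on the ball of radius $kr$ about the sum of the corresponding $g_i$. The two balls overlap if the rational weights were chosen close enough. Hence $\prod_i\Gamma_i$ meets the subspace $\{\sum_i\epsilon_i\gamma_i=0\}$ in a set of positive Lebesgue measure in that subspace. Let $(\gamma_i)$ be a random point of this set with a density. Any $2k-1$ of the $\gamma_i$ have a joint density.

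\textit{Step 3. Realising the obstruction.} Put $m_{i,0}:=1$. A \emph{label of type $c$}, $0\leq c\leq p$, is a uniform random number in $[\omega_c^*-\rho,\omega_c^*+\rho]$. All labels are independent of each other and of $(\gamma_i)$. Go through the list. An index $i$ with sign $+$ receives $m_{i,c}$ new labels of type $c$. An index with sign $-$ takes over the $m_{i,c}$ oldest labels of type $c$ that have not yet been taken over, which is possible by \eqref{path}.

Let $z_i\in\bS$ consist of $\gamma_i$ and of the remainder and the points obtained by applying the maps $\tau_c$ to the labels of $i$. Then $z_i$ has the law of $[(\gamma_i,m_i),\omega]$, where $\omega$ is independent of $\gamma_i$ and uniform on the cube in \eqref{Leb}. The law of $(\gamma_i,m_i)$ is absolutely continuous with respect to $\mu$ and does not depend on $\rho$. So, for small $\rho$, with positive probability,
\begin{equation}\label{signs}
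F_{1,l_i}(z_i)=0\ \text{ whenever }\epsilon_i=1,\qquad F_{1,l_i}(z_i)=1\ \text{ whenever }\epsilon_i=-1 .
\end{equation}

Put $y_i:=\sum_{j\leq i}\epsilon_jz_j$. Its $J_0$-part is $\sum_{j\leq i}\epsilon_j\gamma_j$, and the rest comes from the labels issued but not yet taken over. Thus $y_i\in\bS$ and $y_{2k-1}=z_{2k}$. For $i<2k$, the element $y_i$ contains $s_i$ independent remainders and independent points with prescribed counts, and its $J_0$-part has a density. So its law is absolutely continuous with respect to $Q_{s_i}$. In the same way, for $1<i<2k$, the law of $(y_{i-1},z_i)$ is absolutely continuous with respect to $Q_{s_{i-1}}\otimes Q_1$ if $\epsilon_i=1$, and that of $(y_i,z_i)$ with respect to $Q_{s_i}\otimes Q_1$ if $\epsilon_i=-1$. In both cases the two members use disjoint sets of labels, and their $J_0$-parts have a joint density. Hence the almost everywhere hypotheses of the lemma apply to these elements.

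We claim that, almost surely on \eqref{signs}, $F_{s_i,l_i}(y_i)=0$ for all $i<2k$. This is clear for $i=1$. If it holds for $i-1$, then $F_{s_{i-1},l_i}(y_{i-1})=0$, since $l_i\geq l_{i-1}$. If $\epsilon_i=1$, apply \eqref{int} to $y_i=y_{i-1}+z_i$. If $\epsilon_i=-1$, apply it to $y_{i-1}=y_i+z_i$: the value at the sum is $0$ and the value at $z_i$ is $1$, so the value at $y_i$ is $0$. This proves the claim. For $i=2k-1$ it gives $F_{1,l_{2k}}(z_{2k})=0$, which contradicts \eqref{signs} because $\epsilon_{2k}=-1$.
\end{proof}

\medskip
\noindent{\bf Proof of Theorem \ref{Thm_uniform}.}
Suppose that the statement fails for some $\delta$. Then there is a sequence of counterexamples, which we index by their sample sizes $n\to\infty$, such that $r_{an,bn}\to0$ for all $a,b$. Take $L>4/\delta$ and the quantiles $t_l\in\Theta$ of Lemma \ref{Lem_elem}(ii). Apply Proposition \ref{Pro_limit} to $f_{k,l}:=\one\{M_{kn}>t_l\}$, $k\in\NN$. The limit functions satisfy the hypotheses of Lemma \ref{Lem_sep}, which we use with $\delta/20$ in place of $\delta$.

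Let $\lambda_l=\lambda_{n,l}$ be the affine functions belonging to $H=n$. For large $n$, we have $n\pi(\chi_n(x))\in B_n$ for all $x\in X$. The functions $\psi_l(x):=\lambda_l(n\pi(\chi_n(x)))$ are then bounded, they decrease with $l$ at every $x$, and
\[
S_n\psi_l=n\lambda_l\big(\pi(\chi_n(\xi_1,\ldots,\xi_n))\big).
\]
The pair $(f_{1,l},\pi(\chi_n(\xi_1,\ldots,\xi_n)))$ converges in law to $(F_{1,l}(Z),\pi(Z))$. For each value of the discrete components, the limit measure of the $J_0$-part is absolutely continuous. Weak convergence to such a measure is uniform over half-spaces \cite{Rao}. Consequently, for large $n$,
\[
\PP\big(f_{1,l}\ne\one\{S_n\psi_l>0\}\big)\leq\delta/2,\qquad1\leq l\leq L .
\]

Fix such an $n$ and a constant $C>1+\max_l\sup|\psi_l|$. For $\eta\in(0,1)$, define
\[
\psi(x,t):=-\frac{\eta}{1+e^{-t}}+\begin{cases}C&\text{if }t<t_1,\\ \psi_l(x)&\text{if }t_l\leq t<t_{l+1},\\ -C&\text{if }t\geq t_L.\end{cases}
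\]
This function is monotone, and $\vartheta_{n,\psi}\in[t_1,t_L]$. It is right-continuous in $t$, so $\vartheta_{n,\psi}>t$ if and only if $\sum_i\psi(\xi_i,t)>0$. For $t_l\leq t<t_{l+1}$, this event differs from $\{S_n\psi_l>0\}$ only on $\{0<S_n\psi_l\leq n\eta\}$. The latter has probability at most $\delta/4$ if $\eta$ is small. Lemma \ref{Lem_elem}(ii) gives $\varrho(M_n,\vartheta_{n,\psi})\leq\delta$, a contradiction.
\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{Thm_psi}.}
Generalized $\psi$-estimators are internal, so (i) implies (ii) by the first inequality of Lemma \ref{Lem_elem}(i). Assume (ii) and fix $q\in\NN$. Theorem \ref{Thm_uniform}, applied to the sample sizes $q!\,n$, gives monotone functions $\psi_n^{(q)}$ with $\varrho(M_{q!n},\vartheta_{q!n,\psi_n^{(q)}})\to0$. By the second inequality of Lemma \ref{Lem_elem}(i), the same functions serve for the sizes $kn$ with $k\leq q$. Letting $q=q(n)$ tend to infinity slowly enough, we obtain (i).
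\proofend

\end{document}
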